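# A Short Convergence Analysis of an Accelerated Proximal Point Method with Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Birge, Qi, and Wei on an inexact accelerated proximal point algorithm for a proper lower semicontinuous convex function $f$. If $f$ has a minimizer and two relative error tolerances obey a fixed bound matched to the extrapolation rule, the theorem gives $f(x_k)-\min f=O(1/(\sum_{j=0}^{k-1}\sqrt{\lambda_j})^2)$, where the $\lambda_j$ are the proximal parameters. We obtain the full estimate, with its constants, its subgradient term, and an arbitrary comparison point in the domain of $f$. The same computation gives their estimate for approximate objective functions. The underlying potential is the standard one; the simplification lies in its verification.

**Key Words.** Convex minimization, accelerated proximal point method, relative errors, convergence rates.

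## 1. Introduction

We are concerned with the problem

$$\min\{f(x):x\in\Re^n\},\tag{1}$$

in which $f:\Re^n\to\Re\cup\{\infty\}$ is proper, lower semicontinuous, and convex. Given numbers $\lambda_k>0$, the proximal point algorithm of Martinet (Ref. 1) and Rockafellar (Ref. 2) takes the steps

$$x_{k+1}=\operatorname{argmin}\{f(x)+\|x-y_k\|^2/(2\lambda_k):x\in\Re^n\},\tag{2}$$

with $y_k=x_k$. Güler (Ref. 3), adapting a construction of Nesterov (Ref. 4), chose $y_k$ by extrapolation. When $f$ has a minimizer, he obtained

$$f(x_k)-\min f=O(1/S_k^2),\qquad S_k=\sum_{j=0}^{k-1}\sqrt{\lambda_j}.\tag{3}$$

Birge, Qi, and Wei proved in Ref. 5, Theorem 3.2, that (3) survives when (2) is relaxed to $u_{k+1}\in\partial f(x_{k+1})$ and

$$\|\lambda_ku_{k+1}+x_{k+1}-y_k\|\le\tau_k\lambda_k\|u_{k+1}\|+t_k\|x_{k+1}-y_k\|.\tag{4}$$

The tolerances $\tau_k\in[0,1]$ and $t_k\in[0,1)$, called $\sigma_{4k}$ and $\sigma_{5k}$ there, need not tend to zero. They must satisfy

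$$\Psi_k:=1-(\tau_k+t_k)/(1-t_k)\ge c/2,\tag{5}$$

where $c\in(0,2]$ is a parameter of the extrapolation. The proof constructs quadratic estimate functions, compares them with the objective, and tracks their minimum values. For the decay of the coefficients, it refers to Ref. 3.

Related inexact methods were analyzed by Salzo and Villa (Ref. 6) and by Monteiro and Svaiter (Ref. 7). The simplest treatments of relative errors that we know are those of d'Aspremont, Scieur, and Taylor (Ref. 8, Section 5.3) and of Barré, Taylor, and Bach (Refs. 9–10). They concern slightly different iterations and error criteria. They show that a potential decreases by rearranging a weighted sum of convexity inequalities and a squared error criterion.

Our proof keeps that potential but dispenses with the weighted sum. With the comparison point placed at the origin, one inequality for the function value is added to the expansion of one square. The criterion (4) is never squared and costs one triangle inequality.

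The subgradient inequality is tested at a convex combination of the iterate and the comparison point. This device is borrowed from Tseng's analysis of exact proximal gradient methods (Ref. 11); also see Ref. 12 and Ref. 13, Section 4.5. We thus claim a shorter verification, not a new principle of acceleration.

Section 2 treats the model method of Ref. 5, which allows approximate objectives. Section 3 proves the main theorem and compares the proof with earlier ones. Neither proof relies on a result from the references.

## 2. Model Method Algorithm

Let $f_0,f_1,\ldots$ be proper convex functions that are finite on $\operatorname{dom}f$. For the main theorem, only the case $f_k=f$ is needed.

**Algorithm 2.1.** Model Method Algorithm (MMA).

Step 0. Take $x_0=v_0\in\operatorname{dom}f$, $a_0=a>0$, and $k=0$.

Step 1. Take $\alpha_k\in(0,1)$, and put

$$a_{k+1}=(1-\alpha_k)a_k,\qquad y_k=(1-\alpha_k)x_k+\alpha_kv_k.$$

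Step 2. Find $x_{k+1}$ and $u_{k+1}\in\partial f_{k+1}(x_{k+1})$ for which

$$q_{k+1}:=u_{k+1}^T(y_k-x_{k+1})-\frac{\alpha_k^2}{2a_{k+1}}\|u_{k+1}\|^2\ge0.\tag{6}$$

Step 3. Put $v_{k+1}=v_k-(\alpha_k/a_{k+1})u_{k+1}$, and repeat from Step 1 with $k+1$ in place of $k$.

The change of objective between two steps is measured by

$$\delta_{k+1}(x)=[f_{k+1}(x_k)-f_{k+1}(x)]-[f_k(x_k)-f_k(x)]\in\Re\cup\{\infty\},$$

which vanishes when all the $f_k$ equal $f$. The next statement is Theorem 2.1 of Ref. 5, with its error term written out according to Eq. (22) there.

**Theorem 2.1.** For every $x\in\operatorname{dom}f$ and $k\ge1$, the iterates of (MMA) satisfy

$$f_k(x_k)-f_k(x)+q_k\le\frac{a_k}{a}\Big[f_0(x_0)-f_0(x)+\frac a2\|x-x_0\|^2\Big]+\sum_{j=0}^{k-1}\frac{a_k}{a_j}\,\delta_{j+1}(x).\tag{7}$$

**Proof.** Translating the space and adding a constant to each $f_j$ affect neither the algorithm nor (7). So, assume that $x=0$ and that $f_j(0)=0$ for all $j$.

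Fix $j$, and write $\alpha=\alpha_j$, $u=u_{j+1}$. By convexity, the value of $f_{j+1}$ at the point $(1-\alpha)x_j=y_j-\alpha v_j$ is at most $(1-\alpha)f_{j+1}(x_j)$. The subgradient inequality for $u$, tested at this point, gives

$$f_{j+1}(x_{j+1})\le(1-\alpha)f_{j+1}(x_j)+\alpha u^Tv_j-u^T(y_j-x_{j+1}).\tag{8}$$

Squaring the formula for $v_{j+1}$ gives

$$\frac{a_{j+1}}2\|v_{j+1}\|^2=(1-\alpha)\frac{a_j}2\|v_j\|^2-\alpha u^Tv_j+\frac{\alpha^2}{2a_{j+1}}\|u\|^2.\tag{9}$$

Add (8) and (9), and divide by $a_{j+1}=(1-\alpha)a_j$. With $E_j=f_j(x_j)+(a_j/2)\|v_j\|^2$, which is finite, we get

$$(E_{j+1}+q_{j+1})/a_{j+1}\le(E_j+\delta_{j+1}(0))/a_j.$$

Sum over $j<k$, and discard the nonnegative terms containing $q_1,\ldots,q_{k-1}$ and $\|v_k\|^2$. This yields (7). □

## 3. Inexact Proximal Point Algorithm

Fix $c\in(0,2]$. A larger $c$ is incompatible with (5).

**Algorithm 3.1.** General Proximal Point Algorithm (GPPA).

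Step 0. Take $x_0=v_0\in\operatorname{dom}f$, $a_0=a>0$, and $k=0$.

Step 1. Take $\lambda_k>0$ and tolerances $\tau_k\in[0,1]$, $t_k\in[0,1)$ satisfying (5). Let $\alpha_k$ be the root in $(0,1)$ of

$$\alpha_k^2=c\lambda_k(1-\alpha_k)a_k,\tag{10}$$

and put $a_{k+1}=(1-\alpha_k)a_k$ and $y_k=(1-\alpha_k)x_k+\alpha_kv_k$.

Step 2. Find $x_{k+1}$ and $u_{k+1}\in\partial f(x_{k+1})$ satisfying (4).

Step 3. Put $v_{k+1}=v_k-(\alpha_k/a_{k+1})u_{k+1}$, and repeat from Step 1 with $k+1$ in place of $k$.

Step 2 can always be carried out, since the exact point (2) with $u_{k+1}=(y_k-x_{k+1})/\lambda_k$ makes the left side of (4) zero.

Let $f^*=\inf f$, let $X^*$ be the set of minimizers, and let $\rho(x_0,X^*)$ be the distance from $x_0$ to $X^*$. The main theorem follows.

**Theorem 3.1.** For every $x\in\operatorname{dom}f$ and $k\ge1$, the iterates of (GPPA) satisfy

$$f(x_k)-f(x)+\frac{\lambda_{k-1}}2(2\Psi_{k-1}-c)\|u_k\|^2\le\frac{f(x_0)-f(x)+(a/2)\|x-x_0\|^2}{[1+(\sqrt{ca}/2)S_k]^2}.\tag{11}$$

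If $\sum_{j=0}^\infty\sqrt{\lambda_j}=\infty$, then $f(x_k)\to f^*$, even if $X^*$ is empty or $f^*=-\infty$. If $X^*$ is nonempty, then

$$f(x_k)-f^*\le\frac{4[f(x_0)-f^*+(a/2)\rho(x_0,X^*)^2]}{caS_k^2}.\tag{12}$$

If, in addition, $\lambda_j\ge\lambda>0$ for all $j$, then $S_k^2$ may be replaced by $\lambda k^2$ in (12).

**Proof.**

(i) *The error.* Write $u=u_{k+1}$ and $e=\lambda_ku+x_{k+1}-y_k$. By (4) and the triangle inequality,

$$\|e\|\le(\tau_k+t_k)\lambda_k\|u\|+t_k\|e\|,$$

that is, $\|e\|\le(1-\Psi_k)\lambda_k\|u\|$. Hence, by (10) and (5), the quantity defined in (6) satisfies

$$q_{k+1}=u^T(\lambda_ku-e)-(c/2)\lambda_k\|u\|^2\ge(\Psi_k-c/2)\lambda_k\|u\|^2\ge0.\tag{13}$$

So, (7) applies with $f_k=f$. With $D$ denoting the numerator on the right of (11), it reads

$$f(x_k)-f(x)+q_k\le(a_k/a)D.\tag{14}$$

(ii) *The rate.* By $\sqrt{1-\alpha_j}\le1-\alpha_j/2$ and (10),

$$\frac1{\sqrt{a_j}}=\frac{\sqrt{1-\alpha_j}}{\sqrt{a_{j+1}}}\le\frac1{\sqrt{a_{j+1}}}-\frac{\sqrt{c\lambda_j}}2.$$

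Summing over $j<k$ gives

$$a_k/a\le\theta:=[1+(\sqrt{ca}/2)S_k]^{-2}.$$

Together with (13) and (14), this proves (11) when $D\ge0$.

(iii) *The case $D<0$.* Taking $x=x_0$ in (14) gives $f(x_k)+q_k\le f(x_0)$. Since $\theta\le1$, any $x$ with $D<0$ therefore satisfies

$$f(x_k)-f(x)+q_k\le f(x_0)-f(x)\le D\le\theta D,$$

and (11) again follows from (13).

For the remaining assertions, drop the nonnegative subgradient term from (11). If $S_k\to\infty$, then $\limsup f(x_k)\le f(x)$ for every $x\in\operatorname{dom}f$, so $f(x_k)\to f^*$. Taking the infimum over $x\in X^*$ and omitting the 1 from the denominator gives (12). Finally, $\lambda_j\ge\lambda$ implies $S_k^2\ge\lambda k^2$. □

**Remark 3.1.** The proof corresponds to that of Ref. 5 as follows. Relations (8) and (9) replace the estimate functions, their canonical form, and Lemmas 2.1–2.3 there. Part (i) replaces Lemma 3.1, Corollary 3.1, and Theorem 3.1 there. Part (ii) is the classical computation of Nesterov and Güler, included for completeness.

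Part (iii) has no counterpart in Ref. 5. There, (11) is stated for all $x\in\operatorname{dom}f$, but is deduced by enlarging the factor $a_k/a$ in (14), which requires $D\ge0$. Negative values do occur: take $f(x)=\|x\|^2$, $x_0=0$, $a=1$, and $x\ne0$. Part (iii) is needed only for such comparison points, and not for (12).

**Remark 3.2.** In the proofs of Refs. 8–10, one supplies a multiplier for each inequality, substitutes the iteration into the weighted sum, and checks a quadratic identity in several vectors. The squared error criterion introduces $\|x_{k+1}-y_k\|^2$, which must then be cancelled or absorbed. Here, that term never arises, no multipliers are sought, and (10) is never solved. The only square expanded is (9), and its cross term cancels visibly against (8).

This is the extent of the gain over those proofs. The quantity $E_k/a_k$ is their potential, and (8) still uses convexity twice per step. We therefore claim no reduction in the number of hypotheses used, which is one of the measures of simplicity in Ref. 14. For exact steps and a fixed objective, (8) and (9) are essentially Tseng's argument in normalized coordinates.
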